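# Consensus ranking in subexponential time at every concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to find the exact consensus (Kemeny) ranking of $N$ rankings of $n$ items. Known guarantees beat exponential time when the data are concentrated. We show that concentration is not needed. (1) For $N$ uniformly random rankings, the consensus can be found in time $\mathrm{poly}(N)\exp(\tilde O(n^{2/3}))$ with high probability, for every $N$. (2) For a Mallows model with any parameter $\theta\ge0$, the same bound holds with $n^{2/3}$ replaced by $\min\{n,\,1/(\theta\sqrt N)\}^{2/3}$. (3) Two uniformly random rankings, added to $n^{1-\epsilon}$ arbitrary ones, make the expected time subexponential. Under Gap-ETH this fails for a linear number of arbitrary rankings. All the upper bounds hold for one deterministic algorithm, which is exact on every input and does not know the model.

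## 1 Introduction

Suppose that $N$ voters rank the same $n$ items, producing permutations $\pi_1,\dots,\pi_N$. A *consensus ranking* is a permutation $\sigma$ that minimizes

$$\mathrm{cost}(\sigma)=\sum_{k=1}^N d_K(\pi_k,\sigma),\qquad(1)$$

where the Kendall distance $d_K$ counts the pairs on which two rankings disagree. It is also the Maximum Likelihood (ML) estimate of the center of a Mallows model. Dynamic programming finds it in about $2^n$ steps. The Exponential Time Hypothesis excludes time $2^{o(n)}$, even for four voters [Arrighi et al., 2020].

[Meilă et al., 2007] proposed to relate the difficulty of this problem to the concentration $\theta$ of the data. They distinguished an *asymptotic* regime, where exact search is fast, from a nearly uniform *combinatorial* regime, where they expected it to be intractable. [Braverman and Mossel, 2009] proved that the problem is solvable in polynomial time, with high probability, for fixed $\theta>0$. Their bound is exponential in $n$ once $\theta\le n^{-1/2}$.

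This paper covers the whole range of $n$, $N$ and $\theta$, including the uniform distribution, known in social choice as *impartial culture*. Even uniform data have useful structure, because each voter is transitive. An item's average margin against a large set therefore fluctuates about as much as a single margin does. Such averages determine whether the item is among the first $t$ in the consensus. A sample of about $m$ items estimates them well enough to leave only about $n/\sqrt m$ items undecided. Trying every sample and every placement of the undecided items gives an exponent of $m+n/\sqrt m$, which is smallest near $m=n^{2/3}$.

## 2 Background: Mallows models

We write $\pi(i)$ for the rank of item $i\in[n]$, and assume $n\ge2$. The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides powers of $\ln n$.

### 2.1 Models and margins

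The *generalized Mallows model* [Fligner and Verducci, 1986] has center $\pi_0$, parameters $\theta_j\ge0$, and

$$P(\pi)\propto \exp\Big(-\sum_{j=1}^{n-1}\theta_jV_j\Big).$$

Here $V_j$ counts the items that follow the item $\pi_0^{-1}(j)$ in $\pi_0$ but precede it in $\pi$. When all $\theta_j$ equal $\theta$, this is the *Mallows model* $P(\pi)\propto e^{-\theta d_K(\pi,\pi_0)}$. We denote by $P_\theta$ the law of $N$ independent draws from it, so $P_0$ is uniform. In the analysis we label the items so that $\pi_0$ is the identity.

Let $Q_{ij}$ be the fraction of voters who put $i$ before $j$. The *margin* of $i$ over $j$ is

$$W_{ij}=N(Q_{ij}-Q_{ji})=\sum_{k=1}^N\operatorname{sgn}(\pi_k(j)-\pi_k(i)).$$

We use two facts about the Mallows model. First, exchanging items $i$ and $j$ changes the number of inversions by at most $2|i-j|$. It therefore changes $\ln P(\pi)$ by at most $2\theta|i-j|$.

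Second, for $\theta>0$, item $i$ precedes item $i+d$ with probability $\frac{d+1}{1-e^{-\theta(d+1)}}-\frac{d}{1-e^{-\theta d}}$ [Mallows, 1957]. Equivalently, $EW_{i,i+d}=N\mu_d$, where

$$\mu_d=\int_d^{d+1}\eta(\theta x)\,dx,\qquad \eta(y)=\frac{\sinh y-y}{\cosh y-1}.$$

The function $\eta$ is positive, behaves like $y/3$ at zero, and is $1-O(e^{-y/2})$. So for all $d\ge1$ and $\theta\ge0$,

$$c\min(1,\theta d)\le\mu_d\le C\theta d,\qquad 1-\mu_d\le Ce^{-\theta d/2}.\qquad(2)$$

### 2.2 Spread rankings

A random ranking is *$q$-spread* if, for every set $A$ of items and all ranks $(y_i)_{i\in A}$,

$$P(\pi(i)=y_i\text{ for all }i\in A)\le q^{|A|}.$$

Necessarily $q\ge1/n$.

**Proposition 1** *Any mixture of generalized Mallows models, with arbitrary centers and with all parameters at most $\theta$, is $q$-spread for $q=41\max(\theta,1/n)$.*

**Proof.** It suffices to treat one component, with $\theta\le1$. An adjacent transposition changes one $V_j$ by one, so $P(\pi')\ge e^{-\theta d_K(\pi,\pi')}P(\pi)$.

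Let $D=\min(n,\lfloor1/\theta\rfloor)$, and split the ranks into intervals of length between $D$ and $2D$. Take a ranking $\pi$ with the prescribed ranks on $A$. Move the items of $A$ to arbitrary distinct ranks within their own intervals, keeping the order of the other items. This can be done in at least $(D/e)^{|A|}$ ways. Each result is within distance $2D|A|$ of $\pi$, and it determines $\pi$.

Hence the probability of the event, multiplied by $(D/e)^{|A|}e^{-2|A|}$, is at most one. Finally, $e^3/D\le q$. □

## 3 The exact estimation problem

### 3.1 Results

Section 4 describes a deterministic algorithm, SKETCHPI. Its only input is $\pi_{1:N}$, and it always returns a minimizer of (1).

**Theorem 1** *Let the data be drawn from $P_\theta$, with any center, any $N\ge1$ and any $\theta\ge0$. Put*

$$L=\min\Big\{n,\ \frac1{\theta\sqrt N}\Big\}.$$

*For every $\delta\in(0,1/2]$, with probability at least $1-\delta$, SKETCHPI runs in time at most*

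$$(nN)^C\exp\big(C\,L^{2/3}\ln^8(n/\delta)\big).$$

The second result needs no common center, and almost all of the data may be chosen by an adversary.

**Theorem 2** *Let $\pi_1,\pi_2$ be independent and $q$-spread. Let $\pi_{3:N}$ be arbitrary rankings, independent of $(\pi_1,\pi_2)$. The expected running time of SKETCHPI is at most*

$$(nN)^C\exp\big(C\,n\,(Nq)^{1/3}\ln^{7/2}n\big).$$

This is $2^{o(n)}$ whenever $Nq\le\ln^{-11}n$. By Proposition 1, it applies to samples from mixtures of generalized Mallows models with any number of modes.

### 3.2 Stable sequences

A sequence $r_1,\dots,r_M$ of distinct items is *stable* if, for all $a\le b$,

$$\sum_{u=a}^bW_{r_ar_u}\ge0\qquad\text{and}\qquad\sum_{u=a}^bW_{r_br_u}\le0.\qquad(3)$$

For a full ranking, (3) says that moving a single item cannot lower the cost. So every consensus ranking is stable, and so is every contiguous part of it.

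For $B\in[N+1]$, let $G_B$ be the digraph with an arc $i\to j$ whenever $W_{ij}\ge B$. If $G_B$ is acyclic, let $\tau$ be any topological order of it. Its *width* is the least $w\ge1$ such that $\tau(j)-\tau(i)\ge w$ implies $i\to j$. The graph $G_{N+1}$ has no arcs and gives $w=n$.

**Proposition 2** *Every stable ranking $\sigma$ satisfies $|\sigma(i)-\tau(i)|<2w$ for all $i$.*

**Proof.** List $\sigma$ as $r_1,\dots,r_n$, and choose $a<b$ to maximize $\tau(r_a)-\tau(r_b)$. Suppose that this difference is at least $2w$. By maximality, every $v=r_u$ with $a\le u\le b$ has $\tau(r_b)\le\tau(v)\le\tau(r_a)$.

Since $\tau$ is a topological order, both $W_{r_bv}$ and $W_{vr_a}$ exceed $-B$. One of the two gaps in $\tau$ is at least $w$, so one of these margins is at least $B$. Thus $W_{r_bv}>W_{r_av}$. Summing over $u$ contradicts (3).

So $\sigma$ agrees with $\tau$ on all pairs at $\tau$-distance at least $2w$. Counting the items that must precede and follow $i$ gives the claim. □

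## 4 Exact estimation by sketches

### 4.1 The search

The *prefix sets* of a ranking $r_1,\dots,r_n$ are $S_t=\{r_1,\dots,r_t\}$. As in [Meilă et al., 2007], the cost is a sum over stages:

$$\mathrm{cost}=N\sum_{t=1}^n\ \sum_{j\notin S_t}Q_{jr_t}.\qquad(4)$$

Stage $t$ depends only on $S_{t-1}$ and $S_t$. A shortest path computation therefore finds the consensus within any family of sets that contains its prefix sets. Our task is to list a small such family.

Fix a set $U$ of items. A *cut* in $U$ is a stable sequence $r_1,\dots,r_M$ of items of $U$, together with an index $t\in[M]$. We call $r_1,\dots,r_t$ its *left* items and $r_{t+1},\dots,r_M$ its *right* items.

A *scheme* lists short strings, called *sketches*. From each sketch and the data it computes, in polynomial time, a set $X\subseteq U$ of *accepted* items and a set $Z\subseteq U$ of *undecided* items. A sketch *captures* a cut if all left items lie in $X\cup Z$ and no right item lies in $X$. The scheme is *valid* if, for all data, every cut is captured by some sketch.

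The *trivial* scheme has one sketch, with $X=\emptyset$ and $Z=U$. Sections 4.2 and 4.3 give $O(n)$ further valid schemes.

**Table 1: The SKETCHPI algorithm.**

> For each scheme, and each $B\in[N+1]$ with $G_B$ acyclic, start the following run.
>
> 1. Compute $\tau$ and $w$. For $t\in[n]$ set $U_t=\{i:|\tau(i)-t|\le6w\}$ and $U_t^\circ=\{i:|\tau(i)-t|\le2w\}$.
> 2. For each $t$, each sketch for $U_t$, and each $Y\subseteq Z$, create the node $\{i:\tau(i)<t-2w\}\cup\big((X\cup Y)\cap U_t^\circ\big)$.
> 3. Minimize (4) over the rankings whose prefix sets are all nodes.
>
> Interleave the runs, and **output** the answer of the first to finish.

**Proposition 3** *Every run creates every prefix set of every stable ranking. Hence SKETCHPI is exact.*

**Proof.** Let $\sigma$ be stable. By Proposition 2, $S_t$ contains all items with $\tau(i)<t-2w$ and none with $\tau(i)>t+2w$.

Consider the part of $\sigma$ within $4w$ positions of $t$, cut after position $t$. It lies in $U_t$ and contains $U_t^\circ$. Take a sketch that captures this cut, and let $Y$ be the set of left items in $Z$. The resulting node is $S_t$. □

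Up to a factor $(nN)^C$, the total time is at most the value, for any one run, of

$$\sum_{t=1}^n\mathcal N_t,\qquad\text{where }\ \mathcal N_t=\sum_{\text{sketches for }U_t}2^{|Z|}.\qquad(5)$$

In the same time one can count all consensus rankings and find every item that is first in one of them.

### 4.2 The sampling scheme

This scheme is intended for large $N$. It has a parameter $m\in[n]$. Put

$$\Lambda=\lceil\log_22n\rceil,\qquad H=\max_{i,j\in U}|W_{ij}|,\qquad\Delta=12H\sqrt{\Lambda/m}.$$

On each side of the cut, split the positions into consecutive *blocks*, working outward from the cut. Level $0$ consists of $m$ blocks of size $1$, level $1$ of $m$ blocks of size $2$, and level $j$ of $m$ blocks of size $2^j$. The outermost level may be truncated. A level that is not truncated is *complete*.

A sketch specifies $M$, $t$, and one *representative* item of $U$ for each block, all distinct. Let $F$ be the set of representatives, so $|F|\le2m\Lambda$. Write $\hat r_u$ for the representative of the block containing position $u$, and define

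$$\phi(i)=\max_{1\le a\le t-m}\ \min_{t\le b\le M}\ \frac1{b-a+1}\sum_{u=a}^bW_{i\hat r_u}.\qquad(6)$$

An empty maximum is $-\infty$. Set $X=\{i\in U:\phi(i)>\Delta\}$ and $Z=F\cup\{i\in U:|\phi(i)|\le\Delta\}$.

An interval $[a,b]$ in (6), of length $\lambda$, has two properties.

**(P1)** *Every block that meets it has size at most $2\lambda/m$.* If the block has level $j\ge1$, then the interval contains level $j-1$ on that side. For level $0$, use $\lambda>m$.

**(P2)** *It contains a complete level whose blocks have size at least $\lambda/(8m)$.* Its longer side has length $\lambda'\ge\max(m,\lambda/2)$. If $j$ is the last complete level that it contains on that side, then $\lambda'<m2^{j+2}$.

**Proposition 4** *The sampling scheme is valid.*

**Proof.** Given a cut, choose each representative uniformly from the items of its block, independently. Fix $i,a,b$, and consider the error $\sum_{u=a}^b(W_{i\hat r_u}-W_{ir_u})$.

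At most two blocks are partly covered by $[a,b]$. By (P1), they contribute at most $8H\lambda/m$ in absolute value. The fully covered blocks give independent centered terms, whose squared ranges sum to at most $8H^2\lambda^2/m$. By Hoeffding's inequality, their sum exceeds $4H\lambda\sqrt{\Lambda/m}$ in absolute value with probability at most $2(2n)^{-4}$.

There are at most $n^3$ triples $i,a,b$. So for some choice of representatives, every average in (6) is within $\Delta$ of its true value.

For this choice, a left item $r_a\notin F$ has $a\le t-m$, and (3) gives $\phi(r_a)\ge-\Delta$. For a right item $r_b$, (3) gives $\phi(r_b)\le\Delta$. □

### 4.3 The thinning scheme

For small $N\ge2$ we use a more accurate sketch. It relies on the following consequence of a theorem of [Banaszczyk, 1998].

**Fact** [Matoušek et al., 2020, inequality (2)]. *Let a matrix with $\rho\ge2$ rows have entries $\langle v_x,v'_u\rangle$, where $\|v_x\|_2\le\beta$ and $\|v'_u\|_2\le\beta$ for all rows $x$ and columns $u$. Then every set of its columns can be given signs so that all signed row sums are at most $C\beta^2\sqrt{\ln\rho}$ in absolute value.*

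The parameter is a power of two, $h\le n$. Put

$$\Delta=h\lceil CN\ln^{5/2}n\rceil,\qquad K=2\Delta+1,\qquad s=Nh^2.$$

We first describe the sketch that belongs to a given cut.

**Thinning.** Let $x^i=(\pi_1(i),\dots,\pi_N(i))$. Let $\mathcal X$ be the set of vectors in $[n]^N$ that agree with some $x^i$ outside the first two coordinates. For $x\in\mathcal X$, put

$$W(x;a,b)=\sum_{u=a}^b\sum_{k=1}^N\operatorname{sgn}(\pi_k(r_u)-x_k).\qquad(7)$$

These are the row sums of a matrix with at most $n^5$ rows $(x,a,b)$ and with columns $u\in[M]$.

For each $k$, the function $1_{[a\le u\le b]}\operatorname{sgn}(y-x_k)$ of $(u,y)$ is a signed sum of indicators of $O(\ln^2n)$ dyadic rectangles. Each point $(u,\pi_k(r_u))$ lies in $O(\ln^2n)$ dyadic rectangles. Using one coordinate for each voter and rectangle, the Fact applies with $\beta^2=O(N\ln^2n)$.

Sign the columns, keep the smaller sign class, and double its weight. Do this $\log_2h$ times. We obtain a set $F$ of at most $M/h$ positions such that

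$$|\hat W(x;a,b)-W(x;a,b)|\le\Delta\quad\text{for all }x\in\mathcal X,\ a\le b,\qquad(8)$$

where $\hat W$ is $h$ times the sum (7) restricted to $u\in F$.

**Marking.** Split the ranks into consecutive *cells* of length $s$, the last possibly shorter. For each $k\in\{1,2\}$ and each cell, consider the left items whose rank in $\pi_k$ lies in that cell.

- If there are at least $K$, mark the $K$ that come last in the sequence. For $y$ in the cell, let $\alpha_k(y)$ be the position in the sequence of the first of these $K$.
- Otherwise mark them all, and set $\alpha_k=0$ on the cell.

**The sketch.** It records $M$, $t$, the marked items, the nonzero values of $\alpha_1,\alpha_2$ with their cells, and the tuples $(u,r_u,\pi_1(r_u),\pi_2(r_u))$ for $u\in F$.

Let $g$ be the number of cells that meet $\pi_1(U)\cup\pi_2(U)$. The scheme lists all strings of this format with at most $|U|/h$ tuples, $2g$ nonzero values and $2gK$ marked items. It always evaluates $\hat W$ using the *recorded* ranks for voters 1 and 2. For a fixed string, the function $\hat W$ thus depends on the data only through $\pi_{3:N}$. Define

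$$\phi(x)=\max_{1\le a<\min\{\alpha_1(x_1),\,\alpha_2(x_2)\}}\ \ \min_{t\le b\le M}\hat W(x;a,b).$$

Let $T_2(i)$ be the set of ranks $y$ such that the vector $x$, obtained from $x^i$ by setting $x_2=y$, satisfies

$$|\phi(x)|\le\Delta\qquad\text{and}\qquad\alpha_2(x_2)\ge\alpha_1(x_1).$$

Define $T_1(i)$ by exchanging the roles of the two voters. For a fixed string, $T_k(i)$ *does not depend on $\pi_k$.* Finally, let

$$X=\{i\in U:\phi(x^i)>\Delta\},\qquad Z_k=\{i:\pi_k(i)\in T_k(i),\ |T_k(i)|\le2s\}.$$

The set $Z$ consists of the items of $U$ that are marked or lie in $Z_1\cup Z_2$.

**Proposition 5** *The thinning scheme is valid.*

**Proof.** Take the sketch that belongs to the cut. An unmarked left item $i=r_a$ has $a<\alpha_k(\pi_k(i))$ for $k=1,2$. So (3) and (8) give $\phi(x^i)\ge-\Delta$. They also give $\phi(x^i)\le\Delta$ for every right item.

If $|\phi(x^i)|\le\Delta$, then $\pi_k(i)\in T_k(i)$ for some $k$. It remains to show that $|T_k(i)|\le2s$, and by symmetry we take $k=2$.

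Suppose that $T_2(i)$ contains ranks $y<y'<y''$ in three different cells. For all three, the maximum defining $\phi$ is over the same range $1\le a<\alpha$, where $\alpha=\alpha_1(\pi_1(i))$. This range is nonempty because $\phi$ is finite.

Since $\alpha_2(y')\ge\alpha>0$, there are $K$ items with positions in $[\alpha,t]$ whose $\pi_2$-ranks lie in the cell of $y'$. Every interval $[a,b]$ in question contains their positions. Raising $x_2$ from $y$ to $y''$ therefore lowers every $W(x;a,b)$ by at least $2K$. By (8), it lowers $\phi$ by at least $2K-2\Delta>2\Delta$. This is impossible, since both values lie in $[-\Delta,\Delta]$. □

## 5 Number of nodes

We now bound (5). Write $\ell=\ln(n/\delta)>1$. Note that $\Lambda\le C\ell$ and $N\theta^2L^2\le1$. We say that there are *many* rankings if $N\ge C_0\ell^4$, and *few* otherwise. The constant $C_0$ is fixed in Section 5.2.

### 5.1 The width

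**Proposition 6** *Make either of the following choices, with $C$ large enough.*

*(a) For $N\ge C\ell$: $B=\lceil\sqrt{8N\ell}\rceil$ and $w_0=\lceil CL\sqrt\ell\rceil$.*

*(b) For few rankings: $B=N$ and $w_0=\min\{n,\lceil C\ell/\theta\rceil\}$.*

*With $P_\theta$-probability at least $1-\delta/2$, the graph $G_B$ is acyclic and*

$$U_t\subseteq I_t:=\{i\in[n]:|i-t|\le19w_0\}\quad\text{for all }t.$$

*On the same event, in case (a) with $L\ge1$, we have $|W_{ij}|\le C'\sqrt{N\ell}$ for all $i,j\in I_t$, with $C'$ an absolute constant. In case (b), we have $|\pi_k(i)-i|<w_0$ for all $i,k$.*

**Proof.** We first show that $G_B$ is acyclic and contains $i\to j$ whenever $j-i\ge w_0$.

In case (a), Hoeffding's inequality gives $|W_{ij}-N\mu_{j-i}|<B$ for all $i<j$, except with probability $n^2e^{-4\ell}\le\delta/2$. All arcs then go from smaller to larger labels. If $L=n$, there are no pairs with $j-i\ge w_0$. Otherwise (2) gives $N\mu_{j-i}\ge2B$ for these pairs, so they are arcs. For $L\ge1$, (2) also bounds the margins within $I_t$ by $B+O(N\theta w_0)=O(\sqrt{N\ell})$.

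In case (b), the arcs are the unanimous preferences, so every $\pi_k$ is a topological order. If $w_0<n$, then by (2) all pairs with $j-i\ge w_0$ are arcs, except with probability $O(Nn^2e^{-\theta w_0/2})\le\delta/2$.

In both cases, every topological order $\tau$ has $|\tau(i)-i|<w_0$. Hence $w\le3w_0$ and $U_t\subseteq I_t$. □

If $L<1$, then $w_0\le C(1+L\ell^3)$ for both many and few rankings, and the trivial scheme proves Theorem 1. If $N=1$, the run with $B=1$ has $w=1$. In the rest of the proof of Theorem 1 we assume $L\ge1$ and $N\ge2$.

### 5.2 Many rankings

We first bound the probability that a set of items is undecided under the uniform distribution.

**Proposition 7** *Fix a sampling sketch, a nonempty set $A$ of items disjoint from $F$, and a number $\Delta>0$. Then*

$$P_0\big(|\phi(i)|\le\Delta\ \text{ for all } i\in A\big)\le2\Lambda e^{-cNm}+\Big(\frac{C\Delta}{\sqrt N}+2\Lambda e^{-c\min(N,\Delta m)}\Big)^{|A|}.$$

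**Proof.** Put $\epsilon=1000\Delta/N$. We may assume $t>m$ and $\epsilon\le1$, since otherwise the bound is trivial.

Generate $\pi_k$ by sorting independent standard normal scores $z_{ik}$ in decreasing order. Condition on the scores $z_F$ of the representatives. For $i\notin F$ we then have $\phi(i)=f(z_i)$, where $f:\mathbb R^N\to\mathbb R$ is nondecreasing in each coordinate. These values are conditionally independent.

Let $z$ be a fresh standard normal vector. For a complete level $G$, let $Y_{Gk}$ count its representatives $j$ with $z_{jk}\in(z_k,z_k+\epsilon)$. By (P2),

$$f(z+\epsilon\mathbf 1)-f(z)\ge\frac1{4m}\min_G\sum_{k=1}^NY_{Gk}.\qquad(9)$$

We show that the right side is usually large. Let $\kappa=\max(1,\epsilon m)$. With probability at least $1/3$ we have $z_k\in[-1,0]$. Given such a $z_k$, and with $z_F$ random, $Y_{Gk}$ is binomial with mean $\xi\in[\epsilon m/5,\epsilon m]$ and second moment at most $2\kappa\xi$. The inequality $\min(y,\kappa)\ge y-y^2/(4\kappa)$ now gives

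$$E\min(Y_{Gk},\kappa)\ge\epsilon m/30.$$

Let $\Psi_G=\sum_kE[\min(Y_{Gk},\kappa)\mid z_F]$. It depends on $Nm$ independent scores, and changing one of them changes it by at most $\epsilon$. There are at most $2\Lambda$ levels. By McDiarmid's inequality, all complete levels satisfy $\Psi_G\ge N\epsilon m/60$, except with probability $2\Lambda e^{-cNm}$.

Fix $z_F$ with this property. The variables $\min(Y_{Gk},\kappa)/\kappa$ are independent over $k$ and lie in $[0,1]$. Their sum has mean at least $\min(N,N\epsilon m)/60$. By the Chernoff bound, $\sum_kY_{Gk}\ge N\epsilon m/120$ for all $G$, except with probability $2\Lambda e^{-c\min(N,\Delta m)}$. Outside this exception, (9) is at least $N\epsilon/480>2\Delta$.

In that case, $|f(z)|\le\Delta$ implies $f(z)\le\Delta<f(z+\epsilon\mathbf 1)$. By monotonicity, the latter event has probability

$$P(f(z+\epsilon\mathbf 1)>\Delta)-P(f(z)>\Delta).$$

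This is at most the total variation distance between the two normal laws, which is at most $\epsilon\sqrt N$. Conditional independence over $i\in A$ completes the proof. □

On a whole window, $P_\theta$ is too far from $P_0$ for a direct comparison. We compare them only on the items that the event involves.

**Proposition 8** *Let $F,A$ be disjoint sets of items. Suppose that labels differ by at most $D$ within $F\cup A$, and by at most $d$ within $A$. If an event $\mathcal E$ depends only on the voters' relative orders of $F\cup A$, then for every $r>1$,*

$$P_\theta(\mathcal E)\le\exp\big(2rN\theta^2(|F|D^2+|A|d^2)\big)\,P_0(\mathcal E)^{1-1/r}.$$

**Proof.** Let $f$ be the density of one voter's order on $F\cup A$ with respect to the uniform law. By Section 2.1, exchanging items $i,j$ changes $\ln f$ by at most $2\theta|i-j|$.

Under the uniform law, reveal the ranks within $F\cup A$ one item at a time, starting with $F$. Two possible ranks for the current item are coupled by exchanging it with an unrevealed item. So the martingale differences of $\ln f$ are bounded by $2\theta D$ for items of $F$, and by $2\theta d$ for items of $A$.

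Jensen's inequality gives $E_0\ln f\le0$. The Azuma–Hoeffding moment bound then gives

$$E_0f^r\le\exp\big(2r^2\theta^2(|F|D^2+|A|d^2)\big).$$

Multiply over the voters and apply Hölder's inequality. □

**Proof of Theorem 1 for many rankings.** Consider the run with $B$ from Proposition 6(a) and the sampling scheme with $m=\lceil L^{2/3}\rceil$. On the event of that proposition, the threshold $\Delta$ is at most the deterministic value

$$\Delta_0=C_1\ell\sqrt{N/m}.$$

Put $p=C_2\ell/\sqrt m$ and $\nu=\lceil C_3m\ell^3\rceil$. We choose $C_1,C_2,C_3$ and then $C_0$ large enough, in that order. Note that $p\ge e^{-\ell}$.

Split $I_t$ into $O(\ell)$ intervals, each of diameter at most $L/\sqrt\ell$ and hence with at most $2L$ items. Fix a sketch with $F\subseteq I_t$. Fix also a set $A$ of $\nu$ items, disjoint from $F$ and contained in one of these intervals. Let $\mathcal E$ be the event that $|\phi|\le\Delta_0$ on all of $A$.

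Since $N\ge C_0\ell^4$, the first term in Proposition 7 is at most $e^{-\nu\ell}$, and the expression in parentheses is at most $p$. So $P_0(\mathcal E)\le2p^\nu$.

Apply Proposition 8 with $r=\ell$, $D=38w_0\le CL\sqrt\ell$ and $d=L/\sqrt\ell$. This gives

$$P_\theta(\mathcal E)\le2e^{Cm\ell^3+2\nu}(ep)^\nu.$$

There are $n$ values of $t$, at most $e^{Cm\ell^2}$ sketches, $O(\ell)$ intervals, and at most $(2eL/\nu)^\nu$ sets $A$ in each interval. The probability that any of the events $\mathcal E$ occurs is therefore at most

$$e^{Cm\ell^3}\Big(\frac{2e^4Lp}{\nu}\Big)^\nu.$$

Here $C$ does not depend on $C_3$, and $Lp\le C_2m\ell$. For large $C_3$, the bound is at most $\delta/2$.

So with probability at least $1-\delta$, every sketch of the run has $|Z|\le|F|+O(\ell\nu)=O(m\ell^4)$. Then $\mathcal N_t\le\exp(CL^{2/3}\ell^4)$ for all $t$. □

### 5.3 Few rankings

**Proposition 9** *Let the data be as in Theorem 2, with $Nq\le1$, and let $R\ge1/q$. Fix a set $I$ of at most $R$ items and an interval $J$ of at most $R$ ranks. Use the thinning scheme with*

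$$\tfrac12(Nq)^{-1/3}<h\le(Nq)^{-1/3}.$$

*There is a random variable with mean at most $\exp(CR(Nq)^{1/3}\ln^{7/2}n)$ that bounds $\mathcal N_t$ whenever $U_t\subseteq I$ and $\pi_1(U_t)\cup\pi_2(U_t)\subseteq J$.*

**Proof.** We have $s\le(Nq)^{1/3}/q\le R$, so $g\le3R/s$. Each sketch then consists of at most

$$b=C(R/h)\ln^{5/2}n$$

integers in $\{0,\dots,n\}$. As the random variable, take the sum of $2^{\,b+|Z_1\cap I|+|Z_2\cap I|}$ over all such strings in the sketch format. This list does not depend on the data, and its length is at most $e^{Cb\ln n}$.

Fix a string and $k\in\{1,2\}$. Condition on all rankings except $\pi_k$, which fixes the sets $T_k(i)$. The spread property gives $P(A\subseteq Z_k)\le(2sq)^{|A|}$ for every $A$. Hence

$$E\,4^{|Z_k\cap I|}=\sum_{A\subseteq I}3^{|A|}P(A\subseteq Z_k)\le(1+6sq)^R.$$

By the Cauchy–Schwarz inequality, $E\,2^{|Z_1\cap I|+|Z_2\cap I|}\le e^{6R(Nq)^{1/3}}$. Summing over the strings proves the claim. □

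If $Nq>1$, the trivial scheme satisfies the same bound, since it has $\mathcal N_t\le2^R$.

**Proof of Theorem 2.** Use the run with $B=N+1$, and take $I=J=[n]$ and $R=n$. □

**Proof of Theorem 1 for few rankings.** Use $B$ and $w_0$ from Proposition 6(b). Take

$$q=41\max(\theta,1/n),\qquad R=41w_0,\qquad I=I_t,\qquad J=[t-20w_0,\,t+20w_0].$$

On the event of Proposition 6, the inclusions required by Proposition 9 hold for every $t$.

Since $L\ge1$, we have $\theta\le1$. It follows that $1\le qR\le C\ell$ and $R\le CL\sqrt N\ell$. Therefore

$$R(Nq)^{1/3}=R^{2/3}N^{1/3}(qR)^{1/3}\le CL^{2/3}N^{2/3}\ell\le CL^{2/3}\ell^{11/3}.$$

Apply Proposition 9, or the trivial scheme if $Nq>1$, and then Markov's inequality with failure probability $\delta/2$. With probability at least $1-\delta$, we get $\sum_t\mathcal N_t\le\exp(CL^{2/3}\ell^8)$. □

## 6 A limit on the number of arbitrary rankings

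With two uniform rankings, Theorem 2 gives subexponential time for up to $n/\mathrm{polylog}(n)$ arbitrary ones. This range is optimal up to logarithmic factors, assuming randomized Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017]. That hypothesis asserts the following for some $\epsilon>0$. No randomized $2^{o(v)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates an $\epsilon$ fraction of the clauses.

**Proposition 10** *Assume Gap-ETH. There is a constant $C$ such that no exact algorithm has expected time $2^{o(n)}$ on all inputs consisting of at most $Cn$ fixed rankings and two independent uniform ones.*

**Proof.** The standard reductions through bounded-occurrence 3-SAT and vertex cover to feedback arc set have linear size and preserve a linear gap [Papadimitriou and Yannakakis, 1991; Karp, 1972]. So for some $\gamma>0$, the minimum feedback arc set of a digraph with $n$ vertices and arcs in total cannot be approximated to within $\gamma n$ in time $2^{o(n)}$.

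We use the four-voter construction of [Dwork et al., 2001]. Subdivide each arc, which preserves the optimum, and take the $n$ vertices of the result as items. Group each original vertex with its outgoing arcs. Two voters list the groups in opposite orders, and the arcs within each group in opposite orders, always with the vertex first. Two more do the same for incoming arcs, with the vertex last. The margins are $2$ on the arcs of the subdivided graph and $0$ on nonadjacent pairs. The cost is thus a constant plus twice the number of backward arcs.

Take $\lceil n/\gamma\rceil$ copies of these four voters. An excess of $\gamma n$ backward arcs now costs at least $2n^2$, while any two further voters contribute less than $n^2$. A consensus ranking therefore gives the forbidden approximation. □

## 7 Related work and Discussion

The closest result is that of [Braverman and Mossel, 2009]. They localize the consensus near $\pi_0$ and then use dynamic programming, a plan that Propositions 2 and 6 also follow. For error probability $n^{-\alpha}$, their running time is

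$$n^{1+O(\alpha/(\theta N))}\,2^{O(\alpha/\theta+1/\theta^2)}\log^2n.$$

Up to logarithms, Theorem 1 replaces the exponent $\theta^{-2}$ by $(N\theta^2)^{-1/3}$ and caps it at $n^{2/3}$. Because of those logarithms, their bound remains better for constant $\theta$ and small $N$. Proposition 6(a) with the trivial scheme also gives polynomial time, with probability $1-1/n$, whenever $N\ge C\ln n$ and $N\theta^2\ge1/\ln n$.

Other exact algorithms are exponential in a measure of disagreement. Examples are the square root of the average distance to the consensus [Karpinski and Schudy, 2010], the range of an item's ranks [Betzler et al., 2009], and the unanimity width [Arrighi et al., 2021]. Each is of order $n$ for uniform data with $N\ge2$. For fixed $N$, one can also list the down-sets of the unanimity order, whose largest antichain has size of order $n^{1-1/N}$ [Brightwell, 1992]. That saving disappears as $N$ grows.

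In the worst case, the problem is NP-hard even for three voters [Peters, 2026; Madarasi, 2026]. [Xia and Zheng, 2021, 2022] rule out polynomial time in semi-random models, under standard assumptions. Their reductions use many voters and a cyclic component in the expected margins, and they do not apply to the uniform distribution.

Several of our tools come from other settings:

- Stable rankings are the weighted form of the local median orders of [Havet and Thomassé, 2000].
- Exhaustive sampling, single-item moves, and sampling at geometric distances appear in approximation schemes for ordering problems [Arora et al., 2002; Kenyon-Mathieu and Schudy, 2007; Ailon, 2012].
- Counting objects by a short fingerprint and a small undecided set goes back to [Kleitman and Winston, 1982].
- Repeated halving is standard in discrepancy theory [Beck, 1981].
- Proposition 7 uses the coupling method of [Chatterjee, 2019], and Proposition 8 uses the martingale of [Maurey, 1979].
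- Spread measures are used in the sense of [Frankston et al., 2021].

The contribution here is to show that random voters leave few items undecided for all sketches at once, so that sampling yields an exact algorithm.

The results are asymptotic, and SKETCHPI is not a practical method in its present form. We have also not proved that the exponent $2/3$ is optimal. Methods that list all optimal prefix sets cannot go below $1/2$ for every $N$: for two uniform voters, every down-set of the unanimity order is such a set, and there are typically $2^{\Omega(\sqrt n)}$ of them. Finally, our objective is the unweighted cost (1), which gives the ML center of the one-parameter model. Whether the joint ML estimate of $(\pi_0,\theta_{1:n-1})$ in the generalized model can be found in subexponential time on nearly uniform data remains open.
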